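# Multiplicative Updates on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line routing in a graph with $n$ nodes and $N$ simple source-sink paths. A direct algorithm with one weight per path has regret $\ln N$ in the dynamic routing problem, and this is optimal. On acyclic graphs, path kernels achieve the same regret in linear time. We show that cycles change the picture completely. Unless NP has polynomial-size circuits, every polynomial-time algorithm has regret $n^{1-\varepsilon}$ on some digraphs with $\ln N\le n^{\varepsilon}$. For the on-line shortest path problem the corresponding regrets are $n^{1/2-\varepsilon}\sqrt T$ and $n^{\varepsilon}\sqrt T$. Both gaps are essentially as large as possible, although Dijkstra's algorithm solves the off-line problems. We then show that one-way links are to blame. On every undirected network there is an efficient multiplicative update with routing regret $O(\ln^2N\,\ln n)$.

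## 1 Introduction

Let $G$ be a digraph with $n$ nodes, a source and a sink, and regard each of its $N$ simple source-sink paths as an expert. A direct algorithm keeps a weight for each path and updates these weights multiplicatively. Its regret is $\ln N$ in the dynamic routing problem, where paths are scored by products of edge reliabilities. It is $O(\sqrt{T\ln N})$ over $T$ trials of the on-line shortest path problem, where paths are scored by sums of edge lengths.

Takimoto and Warmuth [TW02] showed how to simulate such algorithms with one weight per edge, using path kernels and Mohri's Weight Pushing algorithm [Moh98]. If $G$ is acyclic, nothing is lost. If $G$ has cycles, the kernel sums over all walks, and the routing regret against a path $P$ becomes $\ln(1/w_P)$, where $w_P$ is the initial weight of $P$. This can be linear in $n$ even when $N$ is small. The guarantees of Follow the Perturbed Leader [KV05] and Component Hedge [KWK10] likewise grow with the number of edges on a path.

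We ask whether some efficient algorithm matches the direct one on every graph. Exact simulation is unlikely: counting simple paths is #P-complete [Val79], and in digraphs even sampling them is hard (see [JVV86], where the argument is given for cycles). But this does not answer the question, because small regret does not require simulation. We obtain two results, which point in opposite directions.

1. **One-way links.** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $\varepsilon>0$. Every polynomial-time algorithm has routing regret at least $n^{1-\varepsilon}$ on infinitely many digraphs of out-degree at most two with $\ln N\le n^\varepsilon$. The corresponding lower bound for shortest paths is $n^{1/2-\varepsilon}\sqrt T$. Uniform initial edge weights already give $O(n)$ and $O(\sqrt{nT})$. If satisfiability needs circuits of size $2^{\ell^{\Omega(1)}}$ on inputs of length $\ell$, then the efficient routing regret can be $n/\mathrm{polylog}\,n$ while the optimal regret is $\mathrm{polylog}\,n$.
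2. **Two-way links.** Suppose that every link can be used in both directions. Then a polynomial-time algorithm has routing regret $O(\ln^2N\,\ln n)$, and one has shortest path regret $O(\ln N\sqrt{T\ln n})$. These algorithms do not know $N$.

Kernel methods have been extended to other combinatorial sets [FLLK22], and Hedge is known to be minimax optimal on acyclic graphs with bounded signed path losses [FMJ+25]. The closest lower bounds that we know of are those of Hazan and Koren [HK16] and Wu [Wu26]. There the experts are hidden behind an optimization oracle, which in [Wu26] accepts arbitrary signed weights. Here the graph is given in full, the problem is ordinary shortest paths with non-negative lengths, and the assumption is a worst-case one.

The lower bound adapts the switch of Fortune, Hopcroft and Wyllie [FHW80] so that it preserves the number of solutions. It then uses the isolation theorem of Valiant and Vazirani [VV86] and the student-teacher argument of Krajíček, Pudlák and Takeuti [KPT91]. Forcing mistakes by revealing one secret after another goes back at least to Blum [Blu94]. The upper bound rests on a structural theorem: in an undirected graph we can list polynomially many paths so that every source-sink path is a concatenation of $O(\ln^2N)$ of them. Its proof uses the familiar division of chords into crossing and nested families (see, for example, [BGS22]).

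In Section 2 we define the two problems and apply Weight Pushing to lists of paths. Section 3 contains the lower bounds, and Section 4 treats undirected networks.

## 2 Preliminaries

Denote the source by $s$ and the sink by $z$. Our graphs have no loops or parallel edges unless stated otherwise. A *path* never repeats a node. A *route* is any walk from $s$ that stops at its first visit to $z$.

Trial $t=1,\dots,T$ consists of three steps.

1. The algorithm draws a random route $W_t$.
2. It is shown a number $d_{t,e}\in[0,1]$ for each edge $e$. These numbers are fixed before the first trial.
3. In the *dynamic routing problem* its success probability is $A_t=\mathbb E\prod_{e\in W_t}d_{t,e}$. In the *on-line shortest path problem* its loss is $L_t=\mathbb E\sum_{e\in W_t}d_{t,e}$.

In the first problem we assume that some $s$-$z$ path has only positive inputs. In the second we scale the inputs so that every $s$-$z$ path has length at most one in each trial. The regrets are

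$$
\max_P\sum_t\ln\prod_{e\in P}d_{t,e}-\sum_t\ln A_t
\qquad\text{and}\qquad
\sum_tL_t-\min_P\sum_t\sum_{e\in P}d_{t,e},
$$

where $P$ ranges over the $N$ paths from $s$ to $z$.

With a uniform prior on these paths, the Bayes algorithm has routing regret at most $\ln N$, and Hedge [FS97] has shortest path regret $O(\sqrt{T\ln N})$. The first bound is exactly optimal on every graph. Indeed, some path $P$ has $\Pr(W_1=P)\le1/N$, and we may let $d_1$ be the indicator of $P$ and all later inputs be one.

All our algorithms work with a list $\mathcal F$ of directed paths in $G$, which we call *segments*.

**Lemma 1.** *Suppose that at most $\Delta$ segments start at any node, and that every $s$-$z$ path is a concatenation of at most $r$ segments. With $O(n|\mathcal F|)$ arithmetic operations per trial one can achieve routing regret at most $r\ln\Delta$. For any $\eta>0$ one can likewise achieve shortest path regret at most $(r\ln\Delta)/\eta+\eta T/8$.*

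*Proof.* Form an acyclic multigraph on the nodes $(u,i)$, $0\le i\le n$. For each segment from $u\ne z$ to $u'$ and each $i<n$, add an edge from $(u,i)$ to $(u',i+1)$ of initial weight $1/\Delta$. The source is $(s,0)$, and the nodes $(z,i)$ are merged into the sink.

Give each edge $e$ of $G$ the factor $b_{t,e}=d_{t,e}$ in the routing problem, and $b_{t,e}=\exp(-\eta d_{t,e})$ in the shortest path problem. After trial $t$, multiply the weight of each new edge by the product of the factors on its segment.

Let $K_a$ be the total weight of the paths from a node $a$ to the sink. These kernel values are computed in one bottom-up pass. As in [TW02], Weight Pushing gives an edge $(a,a')$ of weight $v$ the probability $vK_{a'}/K_a$. This samples each source-sink path with probability proportional to its weight. We expand the sample into a walk in $G$, stop it at $z$ and erase its loops. The result is $W_t$.

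Let $Z_t$ be the kernel value of the source before trial $t$. Then $Z_1\le1$, and $Z_{T+1}\ge\Delta^{-r}\prod_t\prod_{e\in P}b_{t,e}$ for every $s$-$z$ path $P$. The factors are at most one, so removing edges from a walk cannot decrease its product. Hence

$$
\mathbb E\prod_{e\in W_t}b_{t,e}\ \ge\ Z_{t+1}/Z_t .
$$

In the routing problem the left side is $A_t$. In the shortest path problem $W_t$ has length in $[0,1]$, so by Hoeffding's lemma the left side is at most $\exp(-\eta L_t+\eta^2/8)$. Multiplying over $t$ proves both bounds. □

Taking single edges as segments gives regrets $O(n)$ and $O(\sqrt{nT})$ on every digraph of out-degree at most two.

For the lower bounds we need a measure of efficiency. A *randomized circuit* is a Boolean circuit with extra input bits drawn from an arbitrary fixed distribution. For given $n$ and $T$, an algorithm has *cost* $S$ if, for each $t$, a randomized circuit of size $S$ produces the first $n$ edges of $W_t$ from $G$ and $d_1,\dots,d_{t-1}$. We only need this for inputs of the form $0$ or $1/m$, with $m\le n$ a positive integer. Every randomized polynomial-time algorithm has cost polynomial in $n$ and $T$, whether it outputs routes or transition probabilities.

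## 3 Networks with One-Way Links

We build a long two-lane road out of small gadgets. A path travels out along one lane and returns along the other. There is only one way to pass a gadget in both directions, and it is hard to find. A path that does anything else inside a gadget must turn around there, so the total number of paths stays small.

### 3.1 Gadgets with a Unique Crossing

A *gadget* is a digraph of out-degree at most two with four distinct terminals $p,p',q,q'$. The nodes $p$ and $q'$ have no incoming edges, and $p'$ and $q$ have no outgoing edges. A *crossing* is a pair of node-disjoint paths: a forward path $F$ from $p$ to $p'$ and a backward path $B$ from $q'$ to $q$. A gadget is *rigid* if it has exactly one crossing.

To *chain* gadgets, identify the terminals $p',q'$ of each with the terminals $p,q$ of the next. The result is again a gadget. A forward path of the chain contains all the shared $p$-terminals, and a backward path contains all the shared $q$-terminals. So in a crossing the forward path never returns to an earlier gadget, and the backward path never returns to a later one. A crossing of the chain therefore consists of one crossing of each gadget.

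**Lemma 2.** *From a 3-CNF formula in which every variable occurs, one can construct in polynomial time a gadget whose crossings are in bijection with the satisfying assignments.*

*Proof.* Repeat literals so that each clause has exactly three occurrences of variables. We first build a *test gadget*. For every occurrence $o$ and value $\alpha\in\{0,1\}$ it has two marked edges, $v(o,\alpha)$ and $c(o,\alpha)$.

The gadget of a variable has an edge $q'\to q$ and two internally disjoint paths from $p$ to $p'$. Path number $\alpha$ consists of the edges $v(o,\alpha)$ for all occurrences $o$ of the variable. (Parallel edges will disappear when we subdivide the marked edges.)

Now take a clause with occurrences $o_1,o_2,o_3$, and let $\alpha_1,\alpha_2,\alpha_3$ be the values that falsify its literals. Its gadget has inner nodes $a_0,a_1,a'_0,a'_1,w$ and the following edges:

- $c(o_1,\alpha):p\to a_\alpha$ and $c(o_2,\alpha):a'_\alpha\to p'$, for $\alpha=0,1$;
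- $a_\alpha\to a'_\beta$ for $(\alpha,\beta)\ne(\alpha_1,\alpha_2)$, and $a_{\alpha_1}\to w\to a'_{\alpha_2}$;
- $c(o_3,\alpha_3):q'\to w$, the edge $w\to q$, and $c(o_3,1-\alpha_3):q'\to q$.

There are four forward paths, which choose values for $o_1$ and $o_2$. There are two backward paths, which choose a value for $o_3$. A forward and a backward path meet exactly when they choose $(\alpha_1,\alpha_2,\alpha_3)$. The test gadget is the chain of all variable and clause gadgets.

To make the choices consistent we use *switches*. A switch is a gadget with inner nodes $x_i,u_i,y_i$ and edges

$$
p\to x_i\to u_i\to p',\qquad q'\to y_i\to x_{1-i}\to q,\qquad u_i\to y_i\qquad(i=0,1).
$$

We call the edge $u_i\to y_i$ *lane $i$*. Take one switch for each pair $(o,\alpha)$, chain the switches, and append the test gadget. Splice one lane of switch $(o,\alpha)$ into $v(o,\alpha)$ and the other into $c(o,1-\alpha)$. Here splicing lane $i$ into an edge $a\to a'$ replaces that edge by $a\to u_i\to y_i\to a'$. All out-degrees remain at most two.

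Let $(F,B)$ be a crossing of the whole gadget. Suppose that $F$ contains the terminal $p$ of some switch and $B$ contains its terminal $q$. This holds for the first switch. We trace $F$ forward and $B$ backward.

- $F$ moves to some $x_i$, so $B$ enters $q$ from $x_{1-i}$.
- $F$ cannot move to $q$, so it moves to $u_i$. Similarly $B$ cannot come from $p$, so it comes from $y_i$.
- $F$ cannot move to $y_i$, so it moves to $p'$. Similarly $B$ cannot come from $u_i$, so it comes from $q'$.

By induction every switch is passed in one of two *states* $i$. State $i$ occupies all nodes of the switch except the two nodes of lane $1-i$. A path that enters this free lane can only traverse it and return to the test gadget. Thus the crossings of the whole gadget correspond exactly to a choice of states together with a crossing of the test gadget that uses only free lanes.

Such a crossing cannot use both $v(o,\alpha)$ and $c(o,1-\alpha)$. So every occurrence receives the value of its variable, and the assignment satisfies every clause. Conversely, a satisfying assignment determines one consistent crossing of the test gadget. This crossing uses exactly one lane of every switch, so it also determines all the states. □

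Let $\sigma(m)$ be the size of the smallest circuit that finds the crossing of every rigid gadget with $m$ nodes, given its adjacency matrix. Smaller gadgets can be padded with isolated nodes.

Valiant and Vazirani [VV86] give a randomized polynomial-time map on formulas with two properties. It preserves unsatisfiability, and it turns a satisfiable formula into one with exactly one satisfying assignment with inverse polynomial probability. The usual translation into 3-CNF preserves the number of solutions. Apply Lemma 2, check the proposed crossing, repeat, and fix the random bits. This shows that satisfiability on inputs of length $\ell$ has circuits of size

$$
\ell^{O(1)}\,\sigma\big(\ell^{O(1)}\big). \tag{1}
$$

### 3.2 Chains of Gadgets

Let $H_1,\dots,H_M$ be rigid gadgets with $m$ nodes each, and let $(F_j,B_j)$ be the crossing of $H_j$. Chain them, and write $p_{j-1},p_j,q_{j-1},q_j$ for the terminals of $H_j$. Add the edge $p_M\to q_M$, and put $s=p_0$ and $z=q_0$. We call the result a *road*. It has $n=M(m-2)+2$ nodes and contains the path

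$$
P^*=F_1\cdots F_M\,(p_M\to q_M)\,B_M\cdots B_1 .
$$

**Lemma 3.** *In a road, every $s$-$z$ path has fewer than $m$ edges outside $P^*$, and $\ln N\le m+\ln M$.*

*Proof.* Let $P$ be an $s$-$z$ path, and let $j\le M+1$ be largest with $p_{j-1}\in P$. A path can move beyond $H_i$ only through $p_i$ and can come back only through $q_i$. It visits each of these nodes at most once. So $P$ forms a crossing in each $H_i$ with $i<j$, and this must be $(F_i,B_i)$.

If $j=M+1$, then $P=P^*$. Otherwise the rest of $P$ is a path from $p_{j-1}$ to $q_{j-1}$ inside $H_j$. There are at most $2^m$ such paths, so $N\le M2^m+1\le Me^m$. □

In particular, the Bayes algorithm of [TW02] does well on a road if it starts from the right edge weights. At each branching node of $P^*$, give probability $1-1/n$ to the edge of $P^*$, and use uniform probabilities elsewhere. Then every $s$-$z$ path has weight at least $n^{-m}/e$, and the routing regret is at most $m\ln n+1$.

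The difficulty lies in finding $P^*$. The next lemma says that on some road the earlier crossings do not help to find the next one. Its proof is the argument of [KPT91].

**Lemma 4.** *There is a constant $c_0$ with the following property. For $j=1,\dots,M$, let $D_j$ be a randomized circuit of size at most $S$ whose input is $H_1,\dots,H_M$ together with the crossings of $H_1,\dots,H_{j-1}$. If $\sigma(m)>(SMm)^{c_0}$, then there are rigid gadgets $H_1,\dots,H_M$ such that each $D_j$ outputs the crossing of $H_j$ with probability less than $1/2$.*

*Proof.* Suppose instead that every sequence has a *good* index $j$, for which this probability is at least $1/2$. Let $U$ be a nonempty set of rigid gadgets with $m$ nodes. Some $j$ is good for at least a $1/M$ fraction of the sequences in $U^M$.

By averaging, we can fix all gadgets except the $j$th, and also the random bits, so that $D_j$ is correct for at least $|U|/(2M)$ choices of $H_j\in U$. Wire the fixed gadgets, their crossings and the random bits into $D_j$. Remove from $U$ the gadgets solved by this circuit, and repeat.

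Start with the set of all rigid gadgets on $m$ nodes, which has size at most $2^{m^2}$. After $2Mm^2$ rounds it is empty. Running all the circuits and checking their outputs now solves every rigid gadget. The total size is polynomial in $SMm$, which is a contradiction for large enough $c_0$. □

### 3.3 Hardness of Dynamic Routing

The adversary discloses one crossing in each trial.

**Theorem 1.** *There is a constant $c$ with the following property. Let $n=M(m-2)+2$, and consider a routing algorithm of cost $S$ for $n$ nodes and $M$ trials. If $\sigma(m)>(Sn)^c$, then on some road the algorithm has regret more than $M\ln2$, even with inputs in $\{0,1\}$.*

*Proof.* In trial $j$, give input $0$ to the edges of $H_1,\dots,H_j$ that are not on $P^*$. Give input $1$ to all other edges. The path $P^*$ succeeds in every trial, and a route that succeeds in trial $j$ must begin with $F_1\cdots F_j$.

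The inputs before trial $j$ can be computed from the road and the first $j-1$ crossings. Let $D_j$ compute them, sample the first $n$ edges of $W_j$, and extract the part from $p_{j-1}$ to $p_j$. It then searches $H_j$ for a backward path that avoids this part. The circuit $D_j$ has size polynomial in $Sn$ and finds the crossing of $H_j$ with probability at least $A_j$. By Lemma 4 there is a road on which $A_j<1/2$ for all $j$. □

### 3.4 Hardness of the On-Line Shortest Path Problem

To obtain a regret that grows with $T$, the adversary discloses $P^*$ one edge at a time and hides each edge in noise.

**Theorem 2.** *There is a constant $c$ with the following property. Let $n=M(m-2)+2$ and $T\ge Mm$, and consider a shortest path algorithm of cost $S$. If $\sigma(m)>(ST)^c$, then on some road and some input sequence the algorithm has regret at least $\sqrt{nT}/(34m^3)$.*

*Proof.* Put $\tau=\lfloor T/(Mm)\rfloor$ and $\gamma=1/(6m\sqrt\tau)$. Give each gadget, in order, $m$ consecutive blocks of $\tau$ trials. The $i$th block of $H_j$ belongs to the $i$th edge of $F_j$. In all trials that belong to no edge, the lengths are zero.

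Consider the block of an edge $e$, and let $\Pi$ be the prefix of $P^*$ that ends at the tail of $e$. Call an edge *live* if it starts at a node of $\Pi$ and is not an edge of $\Pi$. In each trial of the block, each live edge independently receives length $1/m$ or $0$. The probability of $1/m$ is $1/2-\gamma$ for $e$ and $1/2$ for the others. Edges that are not live have length zero. The only live edge on $P^*$ is $e$. So by Lemma 3 every $s$-$z$ path has length at most one.

Call the first edge of $W_t$ outside $\Pi$ the *guess* of the algorithm. The guess is live and is among the first $n$ edges of $W_t$. If it is not $e$, then the expected length of $W_t$ exceeds that of $P^*$ by at least $\gamma/m$. If it is $e$, the excess is non-negative. Let $\delta_e$ be the probability of a wrong guess in a uniformly random trial of the block. Then the expected regret is at least

$$
\frac{\tau\gamma}{m}\sum_{j=1}^M\ \sum_{e\in F_j}\delta_e. \tag{2}
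$$

Now define $D_j$, which constructs $F_j$ edge by edge. Suppose that it has found the correct prefix $\Pi$. It draws fresh lengths for all earlier blocks from their true distribution, which is determined by $\Pi$. In the current block it uses probability $1/2$ on every live edge. It runs the algorithm at a random trial of this block and appends the guess to $\Pi$. It stops when it reaches $p_j$, or after $m$ steps, and then searches for the backward path.

In each step the simulated inputs differ from the true ones only in the distribution of at most $\tau$ bits. Each bit contributes relative entropy at most $4\gamma^2$. By Pinsker's inequality the total variation distance is at most $\gamma\sqrt{2\tau}\le1/(4m)$. Therefore $D_j$ fails with probability at most $1/4+\sum_{e\in F_j}\delta_e$.

The size of $D_j$ is polynomial in $ST$. By Lemma 4 there is a road with $\sum_{e\in F_j}\delta_e>1/4$ for every $j$. Since $\tau\ge T/(2Mm)$ and $M\ge n/m$, the quantity (2) is then at least

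$$
\frac{M\sqrt\tau}{24m^2}\ \ge\ \frac{\sqrt{nT}}{34m^3}.
$$

Some fixed input sequence gives at least this regret. □

**Corollary 1.** *Fix a randomized polynomial-time algorithm for either problem. For the shortest path problem, also fix a polynomially bounded horizon $T(n)\ge2n$.*

1. *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $\varepsilon>0$. For infinitely many $n$ there is a digraph of out-degree at most two with $\ln N\le n^\varepsilon$ on which the regret is at least $n^{1-\varepsilon}$ (routing) or $n^{1/2-\varepsilon}\sqrt T$ (shortest paths).*
2. *Assume that for some $\delta>0$ satisfiability needs circuits of size $2^{\ell^\delta}$ for infinitely many input lengths $\ell$. Then the same holds with $\ln N\le\mathrm{polylog}\,n$ and regret at least $n/\mathrm{polylog}\,n$ or $\sqrt{nT}/\mathrm{polylog}\,n$.*

*Proof.* In the first case, (1) shows that $\sigma(m)$ exceeds any given polynomial infinitely often. Take $M=m^a$ for a large constant $a$. In the second case, (1) gives $\sigma(m)\ge2^{m^{\delta'}}$ infinitely often for some $\delta'>0$. Take $M=\lfloor2^{m^{\delta'/2}}\rfloor$. In both cases apply Lemma 3 and Theorem 1 or 2. □

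## 4 Networks with Two-Way Links

Now let $G$ be a connected undirected graph. The two directions of a link may receive different inputs. Assume $N\ge2$ and put $k=\log_2N$.

Edge probabilities on $G$ itself are still not enough. Join both $s$ and $z$ to both ends of a long path, so that $N=4$. At each inner node of the long path, the probabilities of its two directions have product at most $1/4$. Hence one of the four paths has weight $2^{-\Omega(n)}$.

We therefore use longer segments. Fix a depth-first search tree $Y$ of $G$. For each edge $g$ that lies on an $s$-$z$ path, fix one such path $Q_g$. It is found by a flow computation, as two node-disjoint paths from $\{s,z\}$ to the two ends of $g$. Let $\mathcal F$ consist of the following paths, each taken in both directions:

1. the single edges of $G$;
2. the paths in $Y$;
3. the subpaths of the paths $Q_g$.

This list is computed in polynomial time and is closed under taking subpaths. At most $n^3$ segments start at any node.

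**Theorem 3.** *Every $s$-$z$ path is a concatenation of $O(k^2)$ segments of $\mathcal F$.*

For the proof, fix an $s$-$z$ path $P$ and order its nodes from $s$ to $z$. An *ear* is a path with two distinct ends on $P$ that shares no other node and no edge with $P$. Its *span* is the subpath of $P$ between its ends.

We will see that $P$ has few edges outside $Y$ unless it has many disjoint ears. Many disjoint ears usually produce many $s$-$z$ paths. The exception is a ladder with $s$ and $z$ at the same end, and the paths $Q_g$ take care of this case.

### 4.1 Pockets and Gates

Let $I$ be a subpath of $P$ with ends $u\ne x$, and let $f$ be an edge of $P$ that is incident with $u$ and not in $I$. We call $I$ a *pocket* with *gate* $f$ if no ear joins a node of $I-x$ to a node outside $I$. The pocket is *proper* if it contains the span of an ear.

Let $D(I)$ consist of the nodes of $I$ and all nodes reachable from $I-x$ by a path that meets $P$ only in its first node. The only edges leaving $D(I)-x$ are $f$ and edges to $x$. Also, neither $s$ nor $z$ is in $D(I)-x$. So each maximal piece of an $s$-$z$ path inside $D(I)-x$ has $f$ on one side and $x$ on the other. This gives the following property.

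**(∗)** *Every $s$-$z$ path through an edge $g$ of $I$ contains $f$. It meets $D(I)$ in a single subpath, which joins $u$ to $x$ and contains $g$. Replacing this subpath by any $u$-$x$ path inside $D(I)$ again gives an $s$-$z$ path.*

**Lemma 5.** *The gates of all proper pockets are covered by at most $k(2k+2)$ subpaths of $P$ that belong to $\mathcal F$.*

*Proof.* Take a family of pairwise edge-disjoint proper pockets, and choose for each one an ear whose span it contains. Suppose that the ears chosen for $I$ and $I'$ share an inner node. The first has an end in $I-x$, and the second has an end outside $I$. Their union then contains an ear joining these two ends, which is impossible. So the chosen ears can replace their spans independently, and the family has at most $k$ members.

For subpaths of a path, the largest number that are pairwise edge-disjoint equals the smallest number of edges that meet them all. Hence there is a set $\Gamma$ of at most $k$ edges of $P$ such that every proper pocket contains one of them.

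Fix $g\in\Gamma$. Call an edge a *$g$-gate* if it is the gate of some pocket containing $g$, proper or not. By (∗), all $g$-gates lie on $Q_g$. A *run* is a maximal subpath of $P$ whose edges all lie on $Q_g$. Runs belong to $\mathcal F$. By symmetry it suffices to show that at most $k+1$ runs contain a $g$-gate that precedes $g$.

Choose such gates $f_1<\dots<f_c$ in different runs. Let $I_j=[u_j,x_j]$ be the shortest pocket with gate $f_j$ that contains $g$. We claim that $x_{j+1}\le x_j$. Otherwise, an ear starting in $[u_{j+1},x_j)$ would have to end in $I_j\cap I_{j+1}=[u_{j+1},x_j]$. This subpath would then be a shorter pocket for $f_{j+1}$. Thus $D(I_{j+1})\subseteq D(I_j)$.

Let $N_j$ count the $u_j$-$x_j$ paths through $g$ inside $D(I_j)$. In both $P$ and $Q_g$, replace the part in $D(I_{j+1})$ in all $N_{j+1}$ possible ways. Some edge of $P$ between $f_j$ and $f_{j+1}$ is not on $Q_g$. So the resulting paths have $2N_{j+1}$ different parts in $D(I_j)$. By (∗) we get $N_j\ge2N_{j+1}$ and $N\ge N_1\ge2^{c-1}$. □

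Call an edge of $P$ *open* if it is not covered by the subpaths of Lemma 5. No open edge is the gate of a proper pocket. The open edges form $\rho\le k(2k+2)+1$ maximal subpaths of $P$. Call an ear *open* if one of its ends is incident with two open edges.

### 4.2 Counting Disjoint Ears

We order a family of node-disjoint ears by inclusion of their spans, and bound its antichains and chains separately.

**Lemma 6.** *A family of node-disjoint ears in which no span contains another has at most $4k$ members.*

*Proof.* Sort the ears by their left ends. Their right ends are then in the same order. Form groups greedily: a group consists of the first remaining ear and all remaining ears that start before it ends.

Every ear of group $j$ ends before the first ear of group $j+1$ ends, and group $j+2$ starts after that point. So the odd groups occupy disjoint parts of $P$, and so do the even groups. One of these two classes contains at least half of the ears.

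The ends of a group of $c$ ears satisfy $l_1<\dots<l_c<r_1<\dots<r_c$. Choose an odd number of indices $i_1<i_2<\cdots$. Follow $P$ to $l_{i_1}$ and take the ear to $r_{i_1}$. Then follow $P$ to $r_{i_2}$, take the ear to $l_{i_2}$, follow $P$ to $l_{i_3}$, and so on. Together with $P$ itself, this gives $2^{c-1}+1\ge2^{c/2}$ paths from $l_1$ to $r_c$.

Choices in different groups of one class are independent. A family of $a$ ears therefore gives $N\ge2^{a/4}$. □

**Lemma 7.** *A family of node-disjoint open ears with nested spans has at most $10k+1$ members.*

*Proof.* Let the ears be $R_1,\dots,R_c$, with ends $a_1<\dots<a_c<b_c<\dots<b_1$. Choose an edge $g$ of $P$ between $a_c$ and $b_c$, and work in $G-g$. The path $P$ splits into two *rails*, $A$ starting at $s$ and $B$ starting at $z$. In the rest of this proof both rails are ordered toward $g$. Let $H$ be the ladder formed by the rails and the *rungs* $R_i$.

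Give each node of $R_i$ *level* $i$. Any other rail node receives the level of the last rung before it, or level $1$ if there is none. A *bridge* is either a component of $G-V(H)$ together with its edges to $H$, or a single edge outside $H$ with both ends in $H$. Its *range* is the smallest interval containing the levels of the nodes at which it attaches to $H$.

For an interval $J$ of levels, let $G_J$ consist of the part of $H$ on these levels and all bridges whose range lies in $J$. A *passage* of $J$ is a pair of node-disjoint paths in $G_J$ from the first nodes of the two rails in $J$ to their last nodes in $J$, in either pairing. Disjoint intervals give node-disjoint graphs $G_J$. So their passages can be substituted into the rails independently, and adding $g$ yields distinct $s$-$z$ paths.

We claim that every level $i<c$ lies in an interval $J$ with at least $2^{|J|/5}$ passages.

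*Case 1: the range $J$ of some bridge contains $i$ and has $|J|\ge4$.* Let the bridge attach at a node $v$ on the first level of $J$ and at a node $v'$ on the last. Send one path to $v$ within the first level. It follows $B$ if $v$ is on $B$, and otherwise follows $A$ and possibly part of the rung. It then crosses the bridge to $v'$ and continues within the last level to the end of a rail in the same manner.

The second path uses the unoccupied rail on the first and last levels. In between, it may change rails at any subset of the $|J|-2$ rungs that has the correct parity. This gives $2^{|J|-3}\ge2^{|J|/5}$ passages.

*Case 2: there is no such bridge.* Put $J=[i-2,i+2]\cap[1,c]$. By symmetry assume that both edges of $P$ at $a_i$ are open, and let $f=(a_i,u)$ be the one leading toward $g$. The rails form one passage, so it suffices to find a passage avoiding $f$.

Suppose there is none. By Menger's theorem, a single node $x$ meets all paths in $G_J-f$ from the first pair of rail nodes to the last pair. This node lies on $B$. The path that changes from $A$ to $B$ along $R_i$ shows that $x$ is not before $b_i$. The path that changes from $B$ to $A$ along $R_{i+1}$ shows that $x$ is not after $b_{i+1}$.

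Divide the nodes of $H-x$ into two sides. The *outer* side consists of $A$ up to $a_i$, the part of $B$ before $x$, and the inner nodes of $R_1,\dots,R_i$. The rest is the *inner* side. The only edge of $H$ between the sides is $f$. Nodes on the outer side have level at most $i$, and nodes on the inner side have level at least $i$.

The subpath $I$ of $P$ from $u$ to $x$ contains the span of $R_{i+1}$. Since $f$ is open, $I$ is not a pocket with gate $f$. So some ear joins $I-x$ to a node outside $I$. This ear runs from the inner side to the outer side and avoids $f$, $g$ and $x$. Hence some bridge attaches to both sides. Its range contains $i$, so it has at most three levels and lies in $J$.

Within $G_J-f-x$, every node on the outer side is connected to one of the first rail nodes, and every node on the inner side to one of the last. (From the interior of a rung, go to rail $A$.) The bridge therefore gives a path between the two pairs that avoids $f$ and $x$. This contradiction proves the claim.

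Among the intervals given by the claim, take a minimal subfamily with the same union and sort it. Alternate members are disjoint. So there are disjoint intervals of total size at least $(c-1)/2$, and $N\ge2^{(c-1)/10}$. □

A partial order whose chains have size at most $c$ is a union of $c$ antichains. So Lemmas 6 and 7 show that the number of node-disjoint open ears is at most

$$
4k(10k+1). \tag{3}
$$

### 4.3 Following the Depth-First Search Tree

For a set $U$ of nodes, a *$U$-path* is a path with two distinct ends in $U$ and no other node in $U$. We use the following theorem of Gallai [Gal61]: if an undirected graph has at most $\nu$ node-disjoint $U$-paths, then some set of at most $2\nu$ nodes meets all its $U$-paths.

**Lemma 8.** *Only $O(k^2)$ open edges lie outside the tree $Y$.*

*Proof.* Let $U$ be the set of ends of open edges, and let $G'$ be $G$ with the open edges deleted. Take a largest family of node-disjoint $U$-paths in $G'$, say of size $\nu$, and choose one end of each path.

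At most $2\rho$ of the chosen ends are incident with only one open edge. Each of the other paths leaves its chosen end by an edge that is not on $P$. Its initial part, up to the next node of $P$, is an open ear. By (3),

$$
\nu\le2\rho+4k(10k+1)=O(k^2).
$$

Let $X$ be a set of at most $2\nu$ nodes that meets all $U$-paths in $G'$. Consider a component $C$ of $Y-X$ and two nodes of $U\cap C$. Split the tree path between them at its nodes in $U$. No piece is a $U$-path in $G'$, because the path avoids $X$. So every piece is an open edge, and the tree path is a subpath of $P$. It follows that $U\cap C$, if nonempty, is the node set of a subpath of $P$ made of tree edges. In particular, at most two open non-tree edges meet $C$, and none has both ends in $C$.

At most $2|X|$ open edges meet $X$. Consider any other open non-tree edge. Since $Y$ is a depth-first search tree, one of its ends is an ancestor of the other. The ends lie in different components of $Y-X$. Hence the component of the ancestor contains the parent of a node of $X$. There are at most $|X|$ such components, so there are at most $2|X|$ such edges. The total is at most $4|X|\le8\nu$. □

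*Proof of Theorem 3.* Lemma 5 covers the edges that are not open by $O(k^2)$ segments. The open edges form $\rho=O(k^2)$ subpaths. By Lemma 8 these split into $O(k^2)$ single edges and tree paths. Since $\mathcal F$ is closed under taking subpaths, this cover of $P$ can be trimmed to a concatenation. □

### 4.4 The Regret Bounds

**Theorem 4.** *On every undirected network with $N\ge2$, there are algorithms that use polynomially many arithmetic operations per trial and have routing regret $O(\ln^2N\,\ln n)$ and shortest path regret $O(\ln N\sqrt{T\ln n})$, respectively. They do not need to know $N$.*

*Proof.* Apply Lemma 1 with $\Delta=n^3$. By Theorem 3 we may take $r=O(\ln^2N)$, and always $r\le n$. The routing algorithm does not use the value of $r$.

For shortest paths, run one copy of the algorithm with $\eta=\sqrt{8r'\ln\Delta/T}$ for each power of two $r'\le2n$. The copy with $r\le r'<2r$ has regret $O(\sqrt{Tr\ln n})$. Combine the $O(\ln n)$ copies with Hedge, applied to the lengths of their sampled paths. This adds $O(\sqrt{T\ln\ln n})$ to the regret. □

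## 5 Conclusion

We have compared efficient algorithms with the direct algorithm on three kinds of networks. On acyclic graphs, path kernels attain the optimal routing regret $\ln N$. On undirected graphs, a path kernel over suitable segments attains $O(\ln^2N\,\ln n)$. On general digraphs, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient algorithm attains even $n^{1-\varepsilon}(\ln N)^{O(1)}$. The last statement concerns all efficient algorithms, whether or not they use multiplicative updates.

We have not determined whether the square in Theorem 4 is necessary. The main loss occurs in (3), where the bounds for chains and antichains are multiplied. Removing it seems to require sharper lower bounds on the number of cycles in graphs with many chords (compare [AT97]). We also do not know on which side planar digraphs fall, or whether the hardness persists if the graph may be preprocessed without a time limit into a description of polynomial size.
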